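\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Z}{\mathbf Z}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Lgen}{\mathcal L}
\newcommand{\Tree}{\mathcal T}
\newcommand{\Class}{\mathcal C}
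\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Imag}{Im}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The cost of computing transport coefficients\\ in the presence of long-time tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulation steps are needed to compute a Green--Kubo integral to accuracy $\varepsilon$ for a Markov process with no spectral gap. We assume that the two observables are bounded, and that the squared $L^2$ norms of their forward and adjoint evolutions are $\mathrm O(t^{-\alpha})$ with $\alpha>1$. An algorithm may draw stationary states and run the dynamics, or its time reversal, from any state it has visited, but it does not know the generator. The optimal worst-case cost is of order $\varepsilon^{-2}$ for $\alpha>2$, and of order $\varepsilon^{-\alpha/(\alpha-1)}\log(1/\varepsilon)$ for $1<\alpha<2$. For $\alpha=2$ it is $\varepsilon^{-2}\log^2(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$. Methods that only simulate forward in time, such as the Green--Kubo and Einstein estimators, need at least of order $\varepsilon^{-2-1/(\alpha-1)}$ steps. The upper bounds come from a bounded, unbiased estimator of the correlation at lag $t$ which has expected cost $\mathrm O(\log t)$ and is nonzero only with probability $\mathrm O(t^{-\alpha})$.
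\end{abstract}

\section{Introduction}

A transport coefficient is the time integral of a correlation function. The correlation decays with the lag, but the statistical error of its usual estimators does not, so that most of the computational effort goes into integrating noise. The loss is mild for exponential decay and severe for algebraic decay. This paper determines, in the algebraic case, how much of it can be avoided.

\paragraph{Mathematical framework and objective.}
Let $(X_t)$ be a Markov process on a standard Borel space, with jointly measurable transition kernels $P_t=\e^{t\Lgen}$ and invariant probability measure $\mu$. The kernels $P_t^*$ of the time-reversed process satisfy
\begin{equation}\label{eq:duality}
\mu(dx)\,P_t(x,dy)=\mu(dy)\,P_t^*(y,dx).
\end{equation}
For reversible dynamics $P_t^*=P_t$. For underdamped Langevin dynamics, $P_t^*$ is simulated by flipping the momenta before and after a run. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the scalar product and norm of $L^2(\mu)$. Given centered observables $f$ and $g$, the goal is to compute
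\begin{equation}\label{eq:TC}\tag{TC}
\rho=\int_0^{+\infty}k(t)\,dt,\qquad k(t)=\ip{f,P_tg}=\E\bigl[f(X_0)g(X_t)\bigr],\qquad X_0\sim\mu .
\end{equation}
We suppose that $\norm{P_tg}^2$ and $\norm{P_t^*f}^2$ are $\mathrm O(t^{-\alpha})$ for some $\alpha>1$. For a reversible process and $f=g$, this says exactly that $k(t)=\mathrm O(t^{-\alpha})$.

\paragraph{Applications and earlier work.}
Algebraic decay occurs in each of the main uses of \eqref{eq:TC}.
\begin{itemize}[leftmargin=*]
\item In molecular dynamics, conservation laws produce long-time tails. The velocity autocorrelation of a three-dimensional fluid is observed to decay as $t^{-3/2}$ \cite{AW}. Variance reduction for \eqref{eq:TC} has been sought through control variates \cite{PSV,PSSV}, coupled transient dynamics \cite{MSS} and reweighting \cite{GSV}; see the review \cite{review}. These methods are usually analyzed under exponential decay of the semigroup.
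\item In statistics, $2\rho$ with $f=g$ is the asymptotic variance of an ergodic average, and samplers of heavy-tailed distributions often converge only polynomially \cite{RW}. Lag-window estimators \cite{Parzen} then miss the Monte Carlo rate. Douc, Jacob, Lee and Vats \cite{DJLV} recover this rate, and construct unbiased estimators, when one can simulate a coupling whose meeting time has enough moments.
\item In stochastic homogenization, the effective diffusivity involves a Green--Kubo integral for the environment seen from the particle, a process with no spectral gap \cite{KV,GNO,Mourrat}.
\end{itemize}

\paragraph{Using forward and adjoint branching for variance reduction.}
Our starting point is the combined control variate of Pavliotis, Spacek, Stoltz and Vaes \cite{PSSV}. They approximate the solutions of $-\Lgen G=g$ and $-\Lgen^*F^*=f$, and show that the asymptotic variance of the resulting estimator is a \emph{product} of two errors. For $\alpha\leq2$ these equations need not have solutions in $L^2(\mu)$. A product structure is nevertheless present at each lag, since
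\begin{equation}\label{eq:midpoint}
k(2t)=\ip{P_t^*f,P_tg}.
\end{equation}
Both factors in \eqref{eq:midpoint} are small, and both can be estimated by simulation from a common midpoint. If each is averaged over $n$ trajectories, the cost grows by a factor $n$, while the variance of the product of the two noises falls by a factor $n^2$. This is the principle of the multilevel algorithm of L\"uscher and Weisz in lattice gauge theory \cite{LW}.

Two more steps are needed to reach the optimal cost. First, the $n$ trajectories are arranged in a tree that branches mostly near its leaves, so that they cost $\mathrm O(n)$ rather than $nt$. Giles and Haji-Ali use trees of this shape for another purpose \cite{GH}. Second, an $L^2$ bound allows $P_tg$ to be concentrated on rare states, which a typical tree misses. We therefore grow the tree \emph{from a leaf}, doubling it at each step and stopping at random unless the observed signal justifies going on. Doubling around a uniformly placed starting point recalls the No-U-Turn sampler \cite{HG}, and the removal of bias by randomization is in the spirit of \cite{RG}. The stopping rule and its analysis appear to be new.

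\begin{table}[tb]
\centering\small
\caption{Worst-case number of simulation steps for accuracy $\varepsilon$, up to constants, with $\ell=\log(1/\varepsilon)$. The observables are bounded, and the simulation model is that of Section~\ref{sec:model}.}
\label{tab:summary}
\medskip
\begin{tabular}{ccc}
\toprule
\textbf{Decay exponent} & \textbf{Forward and backward steps} & \textbf{Forward steps only}\\
\midrule
$\alpha>2$ & $\varepsilon^{-2}$ & at least $\varepsilon^{-2-1/(\alpha-1)}$\\
$\alpha=2$ & between $\varepsilon^{-2}\ell^2$ and $\varepsilon^{-2}\ell^2\log\ell$ & at least $\varepsilon^{-3}$\\
$1<\alpha<2$ & $\varepsilon^{-1-1/(\alpha-1)}\,\ell$ & at least $\varepsilon^{-2-1/(\alpha-1)}$\\
\midrule
Example: $\alpha=3/2$ & $\varepsilon^{-3}\ell$ & at least $\varepsilon^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
The following results hold for bounded observables under the decay condition above, given exact stationary samples and exact simulation. No constant depends on the dimension. Table~\ref{tab:summary} collects the resulting costs.
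\begin{itemize}[leftmargin=*]
\item Using forward and time-reversed simulation, we construct an unbiased estimator of $k(t)$ with values in $[-2,2]$. Its expected cost is $\mathrm O(\log t)$, and it vanishes except with probability $\mathrm O(t^{-\alpha})$. Its variance thus obeys the same decay bound as the correlation itself.
\item We deduce estimators of $\rho$. For $\alpha>2$ the estimator is unbiased, with finite variance and finite expected cost. It uses no coupling and no approximate solution of a Poisson equation.
\item We prove that these estimators are optimal among all adaptive algorithms that access the process through a simulator. This includes the logarithmic factors, except for a factor $\log\log(1/\varepsilon)$ at $\alpha=2$. The hard examples are finite reversible chains.
\item We prove that, for every $\alpha>1$, all methods restricted to forward simulation are slower in the worst case by a power of $\varepsilon$.
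\end{itemize}

\paragraph{Plan of the paper.}
Section~\ref{sec:model} fixes the simulation model and states the main theorem. The estimators are built in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:applications} treats polynomially mixing processes and random conductances, and Section~\ref{sec:perspectives} discusses limitations and open questions.

\section{Simulation model and main result}\label{sec:model}

We begin with the decay condition. It constrains only the two observables, and only in $L^2(\mu)$.

\begin{assumption}[Algebraic decay of the observables]\label{as:decay}
There are $\alpha>1$ and $A\geq1$ such that
\[
\forall t\geq0,\qquad \max\bigl\{\norm{P_tg}^2,\ \norm{P_t^*f}^2\bigr\}\leq A(1+t)^{-\alpha}.
\]
\end{assumption}

By \eqref{eq:midpoint}, the integral \eqref{eq:TC} then converges absolutely, and
\begin{equation}\label{eq:bias}
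\rho_T:=2\int_0^Tk(2t)\,dt\qquad\text{satisfies}\qquad|\rho-\rho_T|\leq\frac{2A}{\alpha-1}(1+T)^{1-\alpha}.
\end{equation}
Let $\Class(\alpha,A)$ be the class of all stationary Markov processes, together with observables $|f|,|g|\leq1$, that satisfy Assumption~\ref{as:decay}.

An algorithm accesses the process through three kinds of \emph{calls}, each of unit cost:
\begin{itemize}[leftmargin=*]
\item a \emph{stationary draw}, which produces a state with law $\mu$;
\item a \emph{forward step}, which produces a state with law $P_s(x,\cdot)$, for a stored state $x$ and a time $s\in[0,1]$ chosen by the algorithm;
\item a \emph{backward step}, which does the same with $P_s^*(x,\cdot)$.
\end{itemize}
Each call uses fresh randomness, stores the new state, and reports the values of $f$ and $g$ there. The algorithm knows $\alpha$ and $A$, may be randomized, and may choose each call in the light of all earlier reports. Showing it the states themselves does not change our results; see Appendix~\ref{app:states}.

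Let $N(\varepsilon)$ be the least $n$ for which some algorithm with at most $n$ calls returns $\widehat\rho$ such that
\begin{equation}\label{eq:success}
\Prob\bigl(|\widehat\rho-\rho|\leq\varepsilon\bigr)\geq\frac34\qquad\text{for every element of }\Class(\alpha,A).
\end{equation}
Define $N_{\rm fwd}(\varepsilon)$ in the same way, with backward steps forbidden. Unless stated otherwise, constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$ and $A$.

\begin{theorem}[Cost of a transport coefficient]\label{thm:main}
Let $\alpha>1$ and $A\geq1$. For all sufficiently small $\varepsilon$,
\begin{align}
N(\varepsilon)&\asymp\varepsilon^{-2}&&\text{if }\alpha>2,\label{eq:fast}\\
\varepsilon^{-2}\log^2\tfrac1\varepsilon\ \lesssim\ N(\varepsilon)&\lesssim\varepsilon^{-2}\log^2\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon&&\text{if }\alpha=2,\label{eq:critical}\\
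N(\varepsilon)&\asymp\varepsilon^{-\alpha/(\alpha-1)}\log\tfrac1\varepsilon&&\text{if }1<\alpha<2.\label{eq:slow}
\end{align}
These lower bounds already hold for finite, irreducible, reversible chains with $f=g$. Moreover, for every $\alpha>1$,
\begin{equation}\label{eq:forward}
N_{\rm fwd}(\varepsilon)\gtrsim\varepsilon^{-2-1/(\alpha-1)}.
\end{equation}
\end{theorem}

The threshold $\alpha=2$ has a meaning in terms of Poisson equations. For $\alpha>2$, the integrals $G=\int_0^\infty P_tg\,dt$ and $F^*=\int_0^\infty P_t^*f\,dt$ converge in $L^2(\mu)$. For a reversible process with $f=g$ one has $\norm{G}^2=\int_0^\infty t\,k(t)\,dt$, which is infinite when $k(t)\asymp t^{-\alpha}$ and $\alpha\leq2$. The Monte Carlo cost $\varepsilon^{-2}$ is therefore attainable for exactly those $\alpha$ that guarantee square-integrable solutions.

\section{Branching estimators for fluctuation formulas}\label{sec:upper}

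This section proves the upper bounds in Theorem~\ref{thm:main}. We describe the tree in Subsection~\ref{sec:tree}, explore it adaptively in Subsection~\ref{sec:sparse}, and integrate over the lag in Subsection~\ref{sec:GK}. Assumption~\ref{as:decay} is in force throughout. The observables may be unbounded unless stated otherwise.

\subsection{A two-sided tree}\label{sec:tree}

Consider a finite tree whose vertices carry time labels. We assign random states to the vertices as follows. Choose a vertex, draw its state from $\mu$, and propagate outward independently along the edges. Use $P_s$ along an edge on which time increases by $s$, and $P_s^*$ along an edge on which it decreases by $s$. By \eqref{eq:duality}, moving the starting vertex to a neighbor leaves the joint law unchanged. Hence \emph{the law of the states does not depend on the starting vertex}.

Fix $t>0$. Let $m=m(t)\geq1$ be the least integer with $2^m\geq(1+t)^\alpha$, and set
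\begin{equation}\label{eq:heights}
H_i=(i^22^i)^{1/\alpha},\qquad h_i=\min\{t,H_i\},\qquad 0\leq i\leq m .
\end{equation}
Then $h_0=0$ and $h_m=t$. Let $\Tree^+$ be the complete binary tree with leaves at level $0$ and root at level $m$, in which vertices of level $i$ carry the time $t-h_i$. Let $\Tree^-$ be a copy with opposite times. Identify the two roots, which both carry time $0$, to form a tree $\Tree$.

The \emph{value} of a leaf is $g$ evaluated at its state if it belongs to $\Tree^+$, and $f$ evaluated at its state if it belongs to $\Tree^-$. A \emph{block of level $i$} consists of a vertex of level $i$ in $\Tree^+$ or $\Tree^-$ and its descendants in that tree. For such a block $b$, let $S_b$ be the sum of the values of its $2^i$ leaves, and define its \emph{score}
\[
w(b)=1+2^{-i}S_b^2 .
\]
If $b'$ and $b''$ are the two blocks of level $i-1$ in $b$, then $S_b^2\leq2S_{b'}^2+2S_{b''}^2$, and therefore
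\begin{equation}\label{eq:subadditive}
w(b)\leq w(b')+w(b'').
\end{equation}
We write $S^\pm$ and $w^\pm$ for the sums and scores of the blocks $\Tree^\pm$.

\begin{lemma}[Moments and cost of a block]\label{lem:tree}
We have $\E[4^{-m}S^+S^-]=k(2t)$. Every block $b$ satisfies $\E[w(b)]\leq B:=1+4A$. A block of level $i$ can be simulated from any of its vertices with at most $C2^i$ calls.
\end{lemma}

In other words, the leaves of a block have the cost and the variance of independent samples, although they remember the state at the root.

\begin{proof}
Given the state $x$ at the root, $2^{-m}S^+$ and $2^{-m}S^-$ are independent, with means $P_tg(x)$ and $P_t^*f(x)$. The first claim follows from \eqref{eq:midpoint}.

Let $b\subset\Tree^+$ have level $i$. For $1\leq l\leq i$, each leaf of $b$ has $2^{l-1}$ partners whose last common ancestor with it lies at level $l$. The product of the values of two such leaves has mean $\norm{P_{h_l}g}^2$. Since $2^m\leq2(1+t)^\alpha$,
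\[
2^{-i}\,\E[S_b^2]=\norm g^2+\sum_{l=1}^i2^{l-1}\norm{P_{h_l}g}^2
\leq A+A\sum_{l=1}^m2^{l-1}\Bigl(\frac1{l^22^l}+\frac1{(1+t)^\alpha}\Bigr)\leq4A .
\]
The same computation, with $P^*$ and $f$, applies in $\Tree^-$.

Finally, a block of level $i$ has $2^{i-l+1}$ edges between levels $l-1$ and $l$. Each requires at most $1+H_l$ calls, and $\sum_l2^{-l}(1+H_l)<\infty$ because $\alpha>1$.
\end{proof}

\subsection{A sparse estimator of the correlation function}\label{sec:sparse}

The variable $4^{-m}S^+S^-$ is an unbiased estimator of $k(2t)$, but it costs about $t^\alpha$ calls, and its variance involves fourth moments that Lemma~\ref{lem:tree} does not control. We address both problems by defining $Z_t$ as the output of the following procedure.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Choose one of the $2^{m+1}$ leaves of $\Tree$ uniformly and draw its state from $\mu$. This leaf is the current block. Denote its score by $W$.
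\item Perform the following stages for $i=1,\dots,m$. Let $b'$ be the current block, $b$ the block of level $i$ containing it, and $b''$ the other block of level $i-1$ in $b$. Simulate the rest of $b$. With probability
\[
\frac{w(b)}{w(b')+w(b'')},
\]
make $b$ the current block and continue. Otherwise stop and return $Z_t=0$.
\item If all $m$ stages are passed, one of $\Tree^\pm$ is complete. In a last stage, numbered $m+1$, simulate the other one from the root, and return
\begin{equation}\label{eq:Z}
Z_t=W\,\frac{2^{1-m}S^+S^-}{w^++w^-}.
\end{equation}
\end{enumerate}
The ratio in (ii) is at most $1$ by \eqref{eq:subadditive}. Let $\mathcal S_i$ be the event that the first $i$ stages are passed, so that $\mathcal S_0$ is certain.

\begin{proposition}[Bounds for the sparse estimator]\label{prop:sparse}
Under Assumption~\ref{as:decay},
\begin{equation}\label{eq:sparse}
\E[Z_t]=k(2t),\qquad|Z_t|\leq W\ind_{\mathcal S_m},\qquad\E\bigl[W\ind_{\mathcal S_m}\bigr]\leq B(1+t)^{-\alpha}.
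\end{equation}
Each stage contributes at most $C$ to the expected number of calls, which is therefore at most $C\log(2+t)$. If $|f|,|g|\leq1$, then
\begin{equation}\label{eq:sparse_bounded}
|Z_t|\leq2,\qquad\Prob(Z_t\neq0)\leq B(1+t)^{-\alpha}.
\end{equation}
\end{proposition}

For comparison, the usual estimator $f(X_0)g(X_{2t})$ costs $2t$ calls, and its variance is typically of order one.

\begin{proof}
The law of the states does not depend on the starting leaf. We may therefore sample all the states of $\Tree$ in advance, independently of that leaf, and regard the procedure as revealing them progressively. Let $\mathcal F$ be the $\sigma$-field they generate.

For a leaf $\ell$ of a block $b$, let $\pi(\ell,b)$ be the probability, given $\mathcal F$, that $b$ becomes the current block when the procedure starts at $\ell$. We claim that
\begin{equation}\label{eq:telescoping}
\sum_{\ell\in b}w(\ell)\,\pi(\ell,b)=w(b).
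\end{equation}
This is clear at level $0$. If it holds for $b'$ and $b''$, the left-hand side for $b$ is $w(b')+w(b'')$ times the probability in (ii), because that probability is the same from both halves. This proves \eqref{eq:telescoping} by induction. Averaging over the starting leaf gives
\begin{equation}\label{eq:survival}
\E\bigl[W\ind_{\mathcal S_i}\bigm|\mathcal F\bigr]=2^{-m-1}\sum_{b\text{ of level }i}w(b),\qquad0\leq i\leq m .
\end{equation}
There are $2^{m+1-i}$ blocks of level $i$, and $W\geq1$. By Lemma~\ref{lem:tree},
\begin{equation}\label{eq:survival_bound}
\Prob(\mathcal S_i)\leq\E\bigl[W\ind_{\mathcal S_i}\bigr]\leq B2^{-i}.
\end{equation}
For $i=m$, this is the third claim in \eqref{eq:sparse}. The second follows from
\[
2^{1-m}|S^+S^-|\leq2^{-m}\bigl((S^+)^2+(S^-)^2\bigr)\leq w^++w^- .
\]
In particular $Z_t$ is integrable. For $i=m$, the right-hand side of \eqref{eq:survival} equals $2^{-m-1}(w^++w^-)$. Hence $\E[Z_t\mid\mathcal F]=4^{-m}S^+S^-$, which has mean $k(2t)$.

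Stage $i$ uses at most $C2^i$ calls and takes place only on $\mathcal S_{i-1}$. By \eqref{eq:survival_bound}, its expected cost is at most $2BC$. Finally, $W\leq2$ when $|f|,|g|\leq1$, which gives \eqref{eq:sparse_bounded}.
\end{proof}

\subsection{Green--Kubo estimators}\label{sec:GK}

We now integrate over the lag by sampling it. Let $T\in(0,+\infty]$ and $\beta>0$ be such that $I=\int_0^T(1+t)^{-\beta}dt$ is finite. Draw a random time $\tau$ with density $I^{-1}(1+t)^{-\beta}$ on $(0,T)$, and set
\begin{equation}\label{eq:estimator}\tag{BGK}
\widehat\rho_T=2I\,(1+\tau)^\beta Z_\tau .
\end{equation}
By Proposition~\ref{prop:sparse} and Fubini's theorem,
\begin{equation}\label{eq:moments}
\E[\widehat\rho_T]=\rho_T,\qquad\E\bigl[\widehat\rho_T^{\,2}\bigr]=4I\int_0^T(1+t)^\beta\,\E[Z_t^2]\,dt .
\end{equation}
When the decay is fast enough, no truncation is needed.

\begin{corollary}[An unbiased estimator with finite variance and cost]\label{cor:unbiased}
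Suppose that Assumption~\ref{as:decay} holds and that $f,g\in L^p(\mu)$ with $4<p\leq\infty$. Let $\theta=(p-4)/(p-2)$, with $\theta=1$ for $p=\infty$, and suppose that $\alpha\theta>2$. Then $\widehat\rho_\infty$, with $\beta=\alpha\theta/2$, has mean $\rho$. Its variance and its expected number of calls are bounded in terms of $\alpha$, $A$, $p$ and the $L^p(\mu)$ norms of $f$ and $g$.
\end{corollary}

\begin{proof}
The variable $W-1$ is distributed as an equal mixture of $f(X_0)^2$ and $g(X_0)^2$, so $W\in L^{p/2}$. For $p<\infty$ we have $\theta+(1-\theta)p/2=2$, and H\"older's inequality gives
\[
\E[Z_t^2]\leq\E\bigl[W\ind_{\mathcal S_m}\bigr]^{\theta}\,\E\bigl[W^{p/2}\bigr]^{1-\theta}\leq B^\theta\,\E\bigl[W^{p/2}\bigr]^{1-\theta}(1+t)^{-2\beta}.
\]
For $p=\infty$, the same bound holds with $\norm{W}_{L^\infty}$ in place of $\E[W^{p/2}]^{1-\theta}$. Since $\beta>1$, the integral in \eqref{eq:moments} converges. The expected cost is at most $C\,\E[\log(2+\tau)]<\infty$.
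\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Suppose that an estimator has bias at most $\varepsilon/8$, second moment at most $v\geq1$, and expected cost at most $n_0$. The average of $\lceil64v\varepsilon^{-2}\rceil$ independent copies has mean square error at most $\varepsilon^2/32$. Abort the computation when its cost reaches eight times the bound on its mean. By Markov's inequality, \eqref{eq:success} holds, so that
\begin{equation}\label{eq:reduction}
N(\varepsilon)\lesssim n_0\,v\,\varepsilon^{-2}.
\end{equation}

\paragraph{The case $\alpha>2$.}
Apply Corollary~\ref{cor:unbiased} with $p=\infty$.

\paragraph{The case $1<\alpha<2$.}
Use \eqref{eq:estimator} with $\beta=\alpha/2$. By \eqref{eq:bias}, the bias is at most $\varepsilon/8$ for some $T\asymp\varepsilon^{-1/(\alpha-1)}$. By \eqref{eq:sparse_bounded} and \eqref{eq:moments}, we may take $v=16BI^2\lesssim T^{2-\alpha}$, while $n_0\lesssim\log T$. Since $\varepsilon^{-2}T^{2-\alpha}\asymp T^\alpha$, the upper bound in \eqref{eq:slow} follows.

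\paragraph{The case $\alpha=2$.}
All dyadic time scales now contribute equally to the variance bound, and we let them share their work. For $0\leq j\leq J$, draw $t_j$ uniformly in $(2^j-1,2^{j+1}-1)$, and set
\[
\widehat\rho=\sum_{j=0}^J2^{j+1}Z_{t_j}.
\]
Whatever the dependence between the terms, $\E[\widehat\rho\,]=\rho_T$ with $T=2^{J+1}-1$. The bias is thus at most $\varepsilon/8$ for some $J\asymp\log(1/\varepsilon)$. If $j$ is the largest index with $Z_{t_j}\neq0$, then $|\widehat\rho\,|\leq2^{j+3}$. Hence, again for any dependence,
\[
\E\bigl[\widehat\rho^{\,2}\bigr]\leq\sum_{j=0}^J4^{j+3}\,\Prob(Z_{t_j}\neq0)\leq64B(J+1).
\]

It remains to couple the terms. Let $i_j$ be the largest $i\geq0$ with $H_i\leq2^j-1$. For the lag $t_j$ we have $h_i=H_i$ whenever $i\leq i_j$. By symmetry, the starting leaf matters only through the choice between $\Tree^+$ and $\Tree^-$. Step (i) and the first $i_j$ stages are therefore the beginning of a procedure that does not depend on $j$ or $t_j$. Run this common procedure once, through stage $i_J$ at most. If it passes stage $i_j$, complete the computation of $Z_{t_j}$ from the block obtained at that stage, with fresh randomness. Otherwise set $Z_{t_j}=0$. Each $Z_{t_j}$ then has the required law.

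By \eqref{eq:heights}, $m(t_j)\leq2j+2$ and $i_j\geq2j-C\log(2+j)$. The common procedure has $\mathrm O(J)$ stages, and the $j$th completion has $\mathrm O(\log(2+j))$ stages. Each stage has bounded expected cost by Proposition~\ref{prop:sparse}. Thus $n_0\lesssim J\log J$, and \eqref{eq:reduction} gives the upper bound in \eqref{eq:critical}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All the lower bounds rest on the same testing argument. Suppose that two elements of $\Class(\alpha,A)$ have transport coefficients more than $2\varepsilon$ apart. An algorithm satisfying \eqref{eq:success} distinguishes them, so the laws $\Prob$ and $\Prob'$ of its transcript are at total variation distance at least $1/2$. By Pinsker's inequality,
\begin{equation}\label{eq:testing}
\KL(\Prob\,\|\,\Prob')\geq\frac12 .
\end{equation}
The transcript includes the algorithm's own random choices, and we are free to add further information to it.

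It is enough to prove each bound for one value of $A$, which may depend on $\alpha$. Indeed, dividing $f$ and $g$ by $\sqrt A$ maps $\Class(\alpha,A)$ into the smallest class $\Class(\alpha,1)$, and divides $\rho$ by $A$.

\subsection{Algorithms with forward and backward steps}\label{sec:coins}

We construct chains with rare slow modes of many different amplitudes. A mode of amplitude $a$ is found efficiently only by examining each sample about $a^{-2}$ times, so an algorithm has to divide its budget among the amplitudes. Related effects are known in problems about populations of biased coins \cite{JHR,LV}.

Fix an integer $J\geq1$ and times $\tau_1,\dots,\tau_J\geq2$, and let $a_j=2^{-j}$. Call $p\in[0,1]^J$ \emph{admissible} if $(J+1)\sum_jp_j\leq1$. The state is a pair $(Y,\xi)$, with $Y\in\{0,\pm a_1,\dots,\pm a_J\}$ and $\xi\in\{\pm1\}$. Under $\mu$, each of the values $\pm a_j$ has probability $p_j/2$, and $\E[\xi\mid Y]=Y$. We say that the state has \emph{type} $j$ if $|Y|=a_j$, and type $0$ if $Y=0$. States of measure zero are discarded.

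Let $\delta=\min_j\tau_j^{-1}$, and define $q_j\in[0,1/2]$ by $(1-\delta)(1-2q_j)=1-\tau_j^{-1}$. At each ring of a Poisson clock of rate one, the state is updated as follows.
\begin{itemize}[leftmargin=*]
\item With probability $\delta$ the ring is a \emph{refresh}, and $Y$ is redrawn from its stationary law. Otherwise, if the type is $j\geq1$, the sign of $Y$ is flipped with probability $q_j$.
\item In all cases, $\xi$ is then redrawn with mean equal to the new $Y$.
\end{itemize}
This chain is irreducible and reversible, so forward and backward steps coincide. Take $f=g=\xi$. The functions $\xi-Y$ and $Y\ind_{|Y|=a_j}$ are orthogonal eigenfunctions of the generator, with eigenvalues $-1$ and $-1/\tau_j$. Therefore
\begin{equation}\label{eq:coin_correlation}
k(t)=\Bigl(1-\sum_jp_ja_j^2\Bigr)\e^{-t}+\sum_jp_ja_j^2\,\e^{-t/\tau_j},\qquad\rho=1+\sum_jp_ja_j^2(\tau_j-1),
\end{equation}
and $\norm{P_tg}^2=k(2t)$. We tell the algorithm, after each step, how many rings occurred and whether one of them was a refresh. Let $\Prob_p$ be the law of the resulting transcript.

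\begin{lemma}[Division of the budget among amplitudes]\label{lem:budget}
Fix an algorithm with at most $n$ calls and an admissible $p$. There are numbers $n_j\geq0$ with $\sum_jn_j\leq C_0n$, where $C_0$ is an absolute constant, such that for every admissible $p'$ with $p_j'\geq p_j$ for all $j$,
\begin{equation}\label{eq:budget}
\KL(\Prob_p\,\|\,\Prob_{p'})\leq\sum_{j:\,p_j'>p_j}n_j\,a_j^2\,\frac{(p_j'-p_j)^2}{p_j'} .
\end{equation}
\end{lemma}

The point is that $C_0$ does not depend on $J$. This produces the logarithms in Theorem~\ref{thm:main}.

\begin{proof}
We factorize the likelihood, reduce \eqref{eq:budget} to a martingale estimate, and then prove that estimate.

\paragraph{Factorization.}
Group the stored states into \emph{coins}. A stationary draw, or a step containing a refresh, starts a new coin. Any other step produces a state in the coin of its starting state. All the states of a coin have the same type, which is drawn independently when the coin is created. A step without a ring merely copies a state. Every other call produces a new value of $\xi$, which we call a \emph{toss} of the corresponding coin.

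Number the coins $c=1,\dots,n$ in order of creation, allowing unused ones, and let $N_c$ be the number of tosses of coin $c$. Then $\sum_cN_c\leq n$.

The conditional laws of the ring information and of the algorithm's choices do not depend on $p$, and the hidden variables of different coins are generated independently. Suppose that coin $c$ has type $j$. Given the past transcript, its next toss then has a mean $u^j$ which depends only on the history of that coin, does not depend on $p$, and satisfies $|u^j|\leq a_j$. For type $0$ the mean is zero. It follows that
\[
\frac{d\Prob_p}{d\Prob_0}=\prod_{c=1}^nD_c,\qquad D_c=1+\sum_jp_j(\Lambda_c^j-1),\qquad\Lambda_c^j=\prod_{\text{tosses of }c}(1+u^j\xi).
\]
Let $\Prob^c$ be the law of the transcript when coin $c$ is forced to have type $0$, while the other coins are drawn according to $p$. Then $d\Prob_p=D_c\,d\Prob^c$. Under $\Prob^c$, the partial products defining $\Lambda_c^j$ form a positive martingale indexed by the calls. Since $D_c\geq1/2$ by admissibility,
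\begin{equation}\label{eq:tosses}
\sum_c\E^c[N_c]\leq2\sum_c\E_p[N_c]\leq2n .
\end{equation}

\paragraph{Bound on the relative entropy.}
Define $D_c'$ from $p'$ in the same way. Using $\log x\leq x-1$ and $\E^c[D_c]=\E^c[D_c']=1$, we find
\[
\KL(\Prob_p\,\|\,\Prob_{p'})=\sum_c\E^c\Bigl[D_c\log\frac{D_c}{D_c'}\Bigr]\leq\sum_c\E^c\Bigl[\frac{(D_c'-D_c)^2}{D_c'}\Bigr].
\]
Admissibility of $p'$ gives $D_c'\geq\sum_jp_j'(J+\Lambda_c^j)$. By the Cauchy--Schwarz inequality,
\[
\frac{(D_c'-D_c)^2}{D_c'}\leq\sum_{j:\,p_j'>p_j}\frac{(p_j'-p_j)^2}{p_j'}\cdot\frac{(\Lambda_c^j-1)^2}{J+\Lambda_c^j}.
\]
Thus \eqref{eq:budget} holds with the following numbers, which do not depend on $p'$:
\[
n_j=a_j^{-2}\sum_c\E^c\Bigl[\frac{(\Lambda_c^j-1)^2}{J+\Lambda_c^j}\Bigr].
\]

\paragraph{Bound on $\sum_jn_j$.}
All constants in this step are absolute. Fix $c$ and $j$, and write $\Lambda=\Lambda_c^j$ and $x_j=a_j^2N_c$. Let $M$ be the martingale of partial products, stopped when it first reaches $[2,\infty)$. Let $\mathcal E$ be the event that this happens. Then $M\leq3$, and $M$ moves only at tosses of coin $c$, by at most $2a_j$ each time.

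Outside $\mathcal E$ we have $\Lambda=M_n$, and $\E^c[(M_n-1)^2]\leq4\,\E^c[x_j]$. On $\mathcal E$ we use $(\Lambda-1)^2/(J+\Lambda)\leq1+\Lambda$, and optional stopping gives $\E^c[\Lambda\ind_{\mathcal E}]\leq3\,\Prob^c(\mathcal E)$. Hence
\begin{equation}\label{eq:split}
\E^c\Bigl[\frac{(\Lambda-1)^2}{J+\Lambda}\Bigr]\leq\frac4J\,\E^c[x_j]+4\,\Prob^c(\mathcal E).
\end{equation}
Let $\widetilde M$ be $M$ stopped after $a_j^{-2}$ tosses of coin $c$. Its quadratic variation is at most $4\min\{x_j,1\}$. On $\mathcal E\cap\{x_j\leq1\}$ we have $\widetilde M_n\geq2$. Burkholder's inequality for fourth moments therefore yields
\[
\Prob^c(\mathcal E)\leq\Prob^c(x_j>1)+\E^c\bigl[(\widetilde M_n-1)^4\bigr]\leq C\,\E^c\bigl[\min\{x_j,1\}^2\bigr].
\]
The numbers $x_j=4^{-j}N_c$ form a geometric sequence. Consequently, when $N_c\geq1$,
\[
\sum_{j=1}^Ja_j^{-2}\Bigl(\frac{x_j}J+\min\{x_j,1\}^2\Bigr)=N_c+N_c\sum_{j=1}^J\min\{x_j,x_j^{-1}\}\leq4N_c ,
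\]
and the left-hand side vanishes when $N_c=0$. Inserting this in \eqref{eq:split}, summing over $c$ and using \eqref{eq:tosses} proves that $\sum_jn_j\leq C_0n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in \eqref{eq:fast}--\eqref{eq:slow}]
Consider an algorithm with at most $n$ calls that satisfies \eqref{eq:success}. In each case below, $p$ and $p'$ are admissible once $\varepsilon$ is small enough.

\paragraph{The case $\alpha>2$.}
Take $J=1$, $\tau_1=2$, $p_1=1/4$ and $p_1'=1/4+9\varepsilon$. By \eqref{eq:coin_correlation}, both correlations are at most $\e^{-t/2}$, and the coefficients differ by $9\varepsilon/4$. Then \eqref{eq:testing} and \eqref{eq:budget} give $n\varepsilon^2\gtrsim1$.

\paragraph{The case $1<\alpha<2$.}
Define $\tau$ by $\tau^{1-\alpha}=3\varepsilon$. Let $\eta=\tau^{-\alpha}$, let $J=\lfloor\frac14\log_2(1/\eta)\rfloor$, and let $\tau_j=\tau$ for all $j$. Apply Lemma~\ref{lem:budget} with $p=0$, and choose $j$ such that $n_j\leq C_0n/J$. Let the only nonzero entry of $p'$ be $p_j'=4^j\eta\leq\sqrt\eta$. Both correlations are at most
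\[
\e^{-t}+\tau^{-\alpha}\e^{-t/\tau}\leq C_\alpha(1+t)^{-\alpha},
\]
where we used $1+t\leq\tau(1+t/\tau)$. The coefficients differ by $\eta(\tau-1)>2\varepsilon$. Hence $1/2\leq n_j\eta\leq C_0n\eta/J$, that is,
\[
n\gtrsim\tau^\alpha\log\tau\asymp\varepsilon^{-\alpha/(\alpha-1)}\log(1/\varepsilon).
\]

\paragraph{The case $\alpha=2$.}
Let $J=\lfloor\frac16\log_2(1/\varepsilon)\rfloor$ and $\tau_j=2^{2J+j}\leq\varepsilon^{-1/2}$. Set
\[
p_j=\frac1{a_j^2\tau_j^2}=2^{-4J},\qquad p_j'=p_j\Bigl(1+\frac{5\varepsilon\tau_j}J\Bigr)\leq2p_j .
\]
Since the $\tau_j$ are distinct powers of two, both correlations are at most
\[
\e^{-t}+2\sum_j\tau_j^{-2}\e^{-t/\tau_j}\leq C(1+t)^{-2},
\]
with an absolute constant $C$. The coefficients differ by $(5\varepsilon/J)\sum_j(1-\tau_j^{-1})>2\varepsilon$. Finally, $a_j^2(p_j'-p_j)^2/p_j'\leq25\varepsilon^2/J^2$ for every $j$. Therefore $1/2\leq25C_0n\varepsilon^2/J^2$, which is the claim.
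\end{proof}

The second construction also shows that the logarithm in Proposition~\ref{prop:sparse} is necessary for every~$\alpha$.

\begin{corollary}[Cost of resolving the tail]\label{cor:lag}
Let $\alpha>1$ and let $t$ be large. The least number of calls needed to estimate $k(t)$ within $t^{-\alpha}/8$, with probability at least $3/4$ for every element of $\Class(\alpha,A)$, is of order $t^\alpha\log t$, provided that $A$ is large enough in terms of $\alpha$.
\end{corollary}

\begin{proof}
For the upper bound, average $Ct^\alpha$ copies of $Z_{t/2}$ and abort as in the proof of \eqref{eq:reduction}. For the lower bound, use the second construction with $\tau=t$, which is valid for any $\alpha>1$. By \eqref{eq:coin_correlation}, the two values of $k(t)$ differ by $t^{-\alpha}(\e^{-1}-\e^{-t})>t^{-\alpha}/4$, so \eqref{eq:testing} again gives $n\gtrsim t^\alpha\log t$.
\end{proof}

\subsection{Algorithms with forward steps only}\label{sec:forward}

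A forward algorithm can still branch, and can select atypical trajectories in order to amplify a response. The example below prevents this by storing the past of $f$ in a phase, so that its effect on $g$ is bounded along every trajectory. A Gaussian mask keeps $\norm{P_t^*f}$ small.

\begin{proof}[Proof of \eqref{eq:forward}]
Define $\tau$ by $\tau^{1-\alpha}=13\varepsilon$, and set
\[
q=1-\tau^{-1},\qquad\omega=\tau^{-1/2},\qquad a=\tau^{-\alpha/2},\qquad\kappa\in\{0,\,a\sqrt\tau\}.
\]
For small $\varepsilon$ we have $q\geq1/2$ and $a,\kappa\leq1/4$. Let $(\xi_n)_{n\in\Z}$ be independent fair signs. Let $(\zeta_n)_{n\in\Z}$ be independent standard Gaussian vectors in $\mathbf C\simeq\mathbf R^2$, independent of the signs. Consider the stationary solutions of
\[
U_n=\e^{\ii\omega\xi_n}(qU_{n-1}+1-q),\qquad\Gamma_n=\e^{\ii\omega\xi_n}q\,\Gamma_{n-1}+\sqrt{1-q^2}\,\zeta_n .
\]
Explicitly,
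\begin{equation}\label{eq:U}
U_n=(1-q)\sum_{j\geq0}q^j\e^{\ii\omega(\xi_n+\dots+\xi_{n-j})}.
\end{equation}
Thus $|U_n|\leq1$, and flipping $\xi_{n-l}$ changes $U_n$ by at most $2\omega q^l$. By rotation invariance, $\Gamma_n$ is a standard Gaussian vector conditionally on all the signs.

Let $M_n=\kappa U_n+\Gamma_n$. Given all these variables, let the $Y_n$ be independent signs with means $a\sin(\Imag M_n)$. Since
\[
M_n=\e^{\ii\omega\xi_n}\bigl(qM_{n-1}+\kappa(1-q)\bigr)+\sqrt{1-q^2}\,\zeta_n ,
\]
the triple $(\xi_n,M_n,Y_n)$ is a stationary Markov chain. Let $Q$ be its kernel, and take $P_t=\e^{t(Q-1)}$, $f=\xi$ and $g=Y$. Both observables are centered, by the symmetry $(\xi,M,Y)\mapsto(-\xi,\overline M,-Y)$.

\paragraph{Decay of the observables.}
Let $n\geq1$. The function $Q^ng$ depends only on $M$, is centered, and is Lipschitz with constant $aq^n$. Since $\E|M_0|^2\leq3$, we get $\norm{Q^ng}\leq2aq^n$.

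The state at time $n$ is generated from $M_{n-1}$ with randomness independent of the past. By Jensen's inequality,
\[
\norm{(Q^*)^nf}^2\leq\E\Bigl[\E\bigl[\xi_0\bigm|M_{n-1},(\xi_l)_{l\neq0}\bigr]^2\Bigr].
\]
Fix the signs $(\xi_l)_{l\neq0}$. According to the value of $\xi_0$, the variable $M_{n-1}$ has one of two Gaussian laws with identity covariance, whose means are at distance $2r$ with $r\leq\kappa\omega q^{n-1}$. If $\widehat\xi$ is the posterior mean of $\xi_0$, then $\xi_0\widehat\xi$ is distributed as $\tanh(r^2+r\chi)$, where $\chi$ is a standard normal variable. Therefore
\[
\E\bigl[\widehat\xi^{\,2}\bigr]=\E\bigl[\xi_0\widehat\xi\,\bigr]\leq r^2+\E[\tanh(r\chi)]=r^2 .
\]
As $\kappa\omega\leq a$, it follows that $\norm{(Q^*)^nf}\leq2aq^n$. Summing over the Poisson number of jumps, we find that $\norm{P_tg}$ and $\norm{P_t^*f}$ are at most $\e^{-t}+2\tau^{-\alpha/2}\e^{-t/\tau}$. Assumption~\ref{as:decay} thus holds for both values of $\kappa$, with $A$ depending only on $\alpha$.

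\paragraph{Separation of the coefficients.}
Let $u=\kappa\Imag U_0$. Averaging over $\Gamma_0$ gives
\[
\rho=\sum_{l\geq0}\E[\xi_{-l}Y_0]=a\,\e^{-1/2}\sum_{l\geq0}\E[\xi_{-l}\sin u].
\]
This vanishes for $\kappa=0$. Now let $\kappa=a\sqrt\tau$. The expectation of $\xi_{-l}\sin(\omega(\xi_0+\dots+\xi_{-j}))$ equals $\sin\omega\cos^j\omega$ for $l\leq j$, and zero otherwise. By \eqref{eq:U},
\[
\sum_{l\geq0}\E[\xi_{-l}u]=\frac{\kappa(1-q)\sin\omega}{(1-q\cos\omega)^2}\geq\frac{\kappa\sqrt\tau}3,
\]
where we used $1-q\cos\omega\leq3/(2\tau)$ and $\sin\omega\geq5\omega/6$. The function $v\mapsto\sin v-v$ is Lipschitz on $[-\kappa,\kappa]$ with constant $\kappa^2/2$. Flipping $\xi_{-l}$ therefore shows that $|\E[\xi_{-l}(\sin u-u)]|\leq\kappa^3\omega q^l/2$. Hence
\[
\rho\geq\e^{-1/2}a\kappa\sqrt\tau\Bigl(\frac13-\frac{\kappa^2}2\Bigr)\geq\frac{\tau^{1-\alpha}}6>2\varepsilon .
\]

\paragraph{Information per call.}
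The enlarged state $(\xi,U,\Gamma,Y)$ is also Markov, and its forward kernel projects onto that of $(\xi,M,Y)$. Stationary draws and forward steps can thus be answered using the enlarged process. This is where backward steps are excluded. We reveal the enlarged state, and even its whole path during each step.

The law of $(\xi,U,\Gamma)$ and of the jump times does not depend on $\kappa$. Given these variables, each new value of $Y$ is a sign whose means under the two hypotheses lie in $[-a,a]$ and differ by at most $a^2\sqrt\tau$. The relative entropy between two such signs is at most $a^4\tau/(1-a^2)\leq2\tau^{1-2\alpha}$. Conditionally on the past, a call produces at most one new value of $Y$ on average. By the chain rule, the relative entropy of the transcripts after $n$ calls is at most $2n\tau^{1-2\alpha}$. Now \eqref{eq:testing} gives $n\geq\tau^{2\alpha-1}/4\asymp\varepsilon^{-2-1/(\alpha-1)}$.
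\end{proof}

\begin{remark}[Classical estimators]
Since whole paths were revealed, \eqref{eq:forward} applies to any estimator computed from $K$ stationary trajectories of $(f,g)$ of length $T\geq1$, with cost $KT$. It covers the Green--Kubo and half-Einstein estimators analyzed in \cite[Section~2]{PSSV}, for every choice of weight and integration time.
\end{remark}

\section{Applications}\label{sec:applications}

We apply the results to two settings in which Assumption~\ref{as:decay} can be checked: mixing processes in Subsection~\ref{sec:mixing}, and homogenization in Subsection~\ref{sec:conductances}.

\subsection{Application to polynomially mixing processes}\label{sec:mixing}

Let $\beta_{\rm mix}(t)$ be the total variation distance between the stationary law of $(X_0,X_t)$ and $\mu\otimes\mu$. For centered $f,g$ bounded by $1$,
\[
\norm{P_tg}^2\leq\norm{P_tg}_{L^1(\mu)}\leq2\beta_{\rm mix}(t),\qquad\norm{P_t^*f}^2\leq\norm{P_t^*f}_{L^1(\mu)}\leq2\beta_{\rm mix}(t).
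\]
Corollary~\ref{cor:unbiased} therefore has the following consequence.

\begin{corollary}[Unbiased estimation under polynomial mixing]\label{cor:mixing}
Suppose that $\beta_{\rm mix}(t)=\mathrm O(t^{-\alpha})$ for some $\alpha>2$, and that the three kinds of calls are available. Then, for all bounded centered $f$ and $g$, the coefficient $\rho$ has an unbiased estimator with finite variance and finite expected cost.
\end{corollary}

The means of the observables need not be known. It suffices to run two independent copies of the process with the observables $f(x)-f(x')$ and $g(x)-g(x')$, whose coefficient is $2\rho$. A discrete-time chain with kernel $Q$ is covered by taking $P_t=\e^{t(Q-1)}$. This preserves polynomial mixing rates and gives $\rho=\sum_{n\geq0}\ip{f,Q^ng}$.

The closest earlier result is that of \cite{DJLV}. It assumes a coupling whose meeting time, from two independent stationary states, has a finite moment of order $\kappa$. This implies $\beta_{\rm mix}(t)=\mathrm O(t^{-\kappa})$. For bounded observables, \cite[Theorems~17 and~18]{DJLV} give the Monte Carlo rate for $\kappa>3$, and an unbiased estimator of the asymptotic variance with finite variance for $\kappa>4$. Corollary~\ref{cor:mixing} needs only $\kappa>2$, and the coupling does not have to be simulated. On the other hand, it needs stationary draws and the reversed kernel, which \cite{DJLV} does not.

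\subsection{Application to random conductances}\label{sec:conductances}

Let $d\geq2$, and give the edges of $\Z^d$ independent and identically distributed conductances $a(x,y)\in[\lambda,1]$, where $\lambda>0$. Consider the walk that jumps from $x$ to a neighbor $y$ at rate $a(x,y)$. The environment seen from the walk is a Markov process, which is reversible with respect to the product law $\mu$. The homogenized matrix is a multiple $a_{\rm hom}$ of the identity, and \cite{KV}
\[
a_{\rm hom}=\E[a(0,e_1)]-\int_0^{+\infty}\ip{g,P_tg}\,dt,\qquad g=a(0,e_1)-a(0,-e_1).
\]
Gloria, Neukamm and Otto \cite[Theorem~1]{GNO} proved that $\norm{P_tg}\leq C_{d,\lambda}(1+t)^{-d/4-1/2}$. Assumption~\ref{as:decay} thus holds with $\alpha=1+d/2$.

A conductance needs to be sampled only when a walk first visits one of its endpoints. All the branches issued from one stationary draw share the same environment, so a stored state is just a position. Each call then involves a bounded expected number of jumps and conductances. Since $\alpha>2$ for $d\geq3$, Corollary~\ref{cor:unbiased} gives the following.

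\begin{corollary}[Unbiased computation of the homogenized coefficient]
For $d\geq3$, the coefficient $a_{\rm hom}$ has an unbiased estimator with finite variance, which uses a finite expected number of random walk steps and of sampled conductances.
\end{corollary}

Accuracy $\varepsilon$ therefore costs $\mathrm O(\varepsilon^{-2})$ steps. The estimator based on the mean square displacement up to time $T$ has bias $\mathrm O(1/T)$ for $d\geq3$ \cite{EGMN}, which leads to a cost $\mathrm O(\varepsilon^{-3})$. Mourrat \cite{Mourrat} already reached essentially optimal cost for this model, by solving lattice equations on a hierarchy of domains. The estimator obtained here has no bias at all, and its error analysis uses the model only through the decay of $\norm{P_tg}$.

\section{Extensions and perspectives}\label{sec:perspectives}

Theorem~\ref{thm:main} leaves a factor $\log\log(1/\varepsilon)$ open at $\alpha=2$. It comes from the last stages of each lag, which our construction does not share between time scales. We also do not know whether \eqref{eq:forward} is the exact order of the forward cost.

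The lower bounds concern algorithms that learn about the dynamics only by simulating it, and the hard examples are jump processes. They do not apply to methods that evaluate the generator, such as the physics-informed control variates of \cite{PSSV}, or to smaller classes of processes with additional structure. The two approaches can be combined. The correction term of \cite{PSSV} is itself of the form \eqref{eq:TC}, with the two residuals as observables, so \eqref{eq:estimator} applies to it whenever the residuals satisfy the assumptions of Corollary~\ref{cor:unbiased}.

The upper bounds assume exact stationary draws and exact simulation. Neither the effect of time discretization nor the size of the constants in practice has been studied here. Finally, Assumption~\ref{as:decay} requires noise in the dynamics, since $\norm{P_tg}$ is constant for a Hamiltonian flow. For fluids with momentum-conserving noise, the observed tails suggest that it holds with $\alpha=3/2$, but we do not prove this.

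\appendix
\section{Algorithms that observe the states}\label{app:states}

We show that the lower bounds also cover methods that fit functions of the state to simulated data.

\begin{proposition}[Visible states]
The lower bounds of Theorem~\ref{thm:main} remain true if each call also reports the new state. The kernel is still unknown, and steps still start only from stored states.
\end{proposition}

\begin{proof}
Every example in Section~\ref{sec:lower} is a chain run at the rings of a rate-one clock. Let $\iota$ be a Borel injection of the state space, common to the examples being compared, into the circle $\mathbf R/\Z$. Add to the state $x$ a label $\ell\in\{1,\dots,L\}$, which is redrawn uniformly at each ring. Given points $v_1,\dots,v_L$ of the circle, encode $(x,\ell)$ as
\[
\bigl(\ell,\ \iota(x)+v_\ell,\ f(x),\ g(x)\bigr).
\]
This encoding is injective. For each choice of $(v_\ell)$, the encoded process therefore belongs to the same class and has the same $\rho$. It is finite, irreducible and reversible if the original process is.

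An algorithm that satisfies \eqref{eq:success} for every choice of $(v_\ell)$ also does so when the $v_\ell$ are independent and uniform. In $n$ calls, a newly drawn label repeats an earlier reported one with probability at most $n^2/L$. Until this happens, the first two coordinates of each new state are uniform and independent of all other observations, except after a step without a ring, which copies its starting state. In both lower-bound proofs the algorithm is told whether a ring occurred. It can therefore generate these two coordinates by itself, losing at most $n^2/L$ in its probability of success. For large $L$ that probability is at least $2/3$. Then \eqref{eq:testing} holds with $2/9$ in place of $1/2$, and the proofs are otherwise unchanged.
\end{proof}

\end{document}
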